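# Edge Statistics of Randomly Perturbed Non-Normal Matrices and the Winding Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-$N$ local statistics of the eigenvalues of $H_0+A$ at a regular point $z_0$ of the spectral edge. The entries of $A$ are independent, identically distributed complex variables with zero mean, zero mean square, variance $N^{-1}v^2$ and all moments finite. The deterministic part $H_0$ is bounded and need not be normal. All but a fixed number of the singular values of $H_0-z_0$ are assumed to stay away from zero. The limit is determinantal and does not depend on the law of the entries. It depends on $H_0$ only through the remaining singular values, measured on the scale $N^{-1/4}$. If $H_0$ is a Toeplitz matrix whose symbol is Hölder continuous with exponent above $1/2$, the limit depends only on the modulus $\nu$ of the winding number of the symbol about $z_0$. It is the Ginibre edge process if and only if $\nu=0$.

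---

The eigenvalues of a large matrix with independent entries fill a disk. Near its rim they form a point process, known from the Ginibre ensemble [1], which does not depend on the law of the entries [2]. Much less is known about the edge of the spectrum when the matrix also has a deterministic non-normal part. Such matrices occur in i) networks with partly structured connectivity [3], whose stability is decided by the outermost eigenvalues, and ii) lattices with non-reciprocal hopping, where a winding number governs the sensitivity of the spectrum to boundary conditions [4].

The matrices studied in this letter are $H=H_0+A$, where $H_0$ is a deterministic complex $N\times N$ matrix and $v>0$ is fixed. The entries of $A$ are independent copies of $vN^{-1/2}\alpha$, for a fixed complex random variable $\alpha$ with

$$\langle\alpha\rangle=\langle\alpha^2\rangle=0,\qquad\langle|\alpha|^2\rangle=1,\qquad\langle|\alpha|^p\rangle<\infty\ \text{ for all }p.\tag{1}$$

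Angle brackets stand for expectation, and a star for the complex conjugate or the adjoint.

Khoruzhenko [5] found the limiting eigenvalue density of matrices of this form; see [6, 7] for general rigorous versions. He described its support by the large-$N$ form of the inequality

$$N^{-1}\,\mathrm{tr}\,[(H_0-z)^*(H_0-z)]^{-1}\ge v^{-2}.\tag{2}$$

For a Jordan block and small $v$ he obtained an annulus. In the hole of this annulus $H_0-z$ has one exponentially small singular value. That value has to be left out of (2), and it has no effect on the limiting density. We show that the singular values left out in this way decide the statistics at the edge. In particular, the two boundary circles of the annulus belong to different universality classes.

Three lines of work are closest to ours. Campbell, Cipolloni, Erdős and Ji [8] proved that the Ginibre edge process is universal at regular edge points where $(H_0-z_0)^{-1}$ is bounded. Liu and Zhang found other edge processes, built from repeated integrals of the error function, at points which are eigenvalues of $H_0$. They took $A$ Gaussian and $H_0$ either of finite rank [9] or normal with finitely many distinct eigenvalues [10]. Bordenave, Capitaine and Chapon [11, 12] described the outliers of perturbed Jordan and banded Toeplitz matrices at a fixed distance from the support, as zeros of random analytic functions. These results do not reach the inner edge of the annulus.

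To state our result, write the singular value decomposition

$$B=v^{-1}(H_0-z_0)=\sum_i s_i\,u_iw_i^*,\qquad s_1\le\dots\le s_N ,$$

where $z_0$ may depend on $N$. Fix an integer $\nu\ge0$ and call $R=\sum_{i>\nu}s_i^{-1}w_iu_i^*$ the *truncated inverse* of $B$. Put

$$\mu_2=N^{-1}\mathrm{tr}\,RR^*,\qquad\mu_3=N^{-1}\mathrm{tr}\,R^2R^*,\qquad\mu_4=N^{-1}\mathrm{tr}\,(RR^*)^2,$$

$$\ell=(\mu_4/N)^{1/2},\qquad\omega=(\mu_4N)^{-1/4}.$$

We assume that, for some $c>0$ and all large $N$,

$$c\le s_{\nu+1}\le s_N\le c^{-1},\qquad\mu_2=1+o(N^{-1/2}),\qquad|\mu_3|\ge c,\tag{3}$$

and that

$$s_i^2/\omega^2\to\sigma_i\in[0,\infty],\qquad i=1,\dots,\nu.\tag{4}$$

The condition on $\mu_2$ says that $z_0$ lies on the boundary of (2). The condition on $\mu_3$ says that the left side of (2) has non-zero gradient there, which is what we mean by a *regular* point. Condition (4) always holds along a subsequence.

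Define

$$P(t)=\prod_{i\le\nu}\frac{t+\sigma_i}{1+\sigma_i},\qquad F(y)=\int_0^\infty P(t)\,e^{-t^2/2-ty}\,dt .$$

Let $W$ be the convolution of the standard normal density with the $\nu$ measures $(1+\sigma_i)e^{-\sigma_it}dt$ on $t>0$. If $\sigma_i=\infty$, the factor in $P$ is $1$ and the measure is the unit mass at $0$. Thus $P$ determines both $F$ and $W$.

**Theorem.** *Assume (1), (3) and (4), and let $\lambda_j$ be the eigenvalues of $H$. Then the points $\zeta_j=-\mu_3(\lambda_j-z_0)/(v\ell)$ converge in distribution to the determinantal process on $\mathbb C$ with kernel*

$$K(\zeta,\zeta')=\pi^{-1}\sqrt{W(\zeta+\zeta^*)\,W(\zeta'+\zeta'^*)}\;F(\zeta+\zeta'^*).\tag{5}$$

*All correlation functions converge when tested against continuous compactly supported functions. For Gaussian $\alpha$ they converge locally uniformly.*

The half-plane $\mathrm{Re}\,\zeta>0$ corresponds to the outside of the support. For Toeplitz matrices the small singular values are forced by an index, so they persist along a whole component of the boundary.

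**Corollary.** *Assume (1). Let $H_0=[\hat f_{j-k}]$, where $f$ is Hölder continuous on the unit circle with exponent greater than $1/2$. Let $z_0$ be a point at which the mean of $|f-z|^{-2}$ over the circle equals $v^{-2}$ and has non-zero gradient in $z$. Let $\nu$ be the modulus of the winding number of $f$ about $z_0$. Then the Theorem holds with $P(t)=t^\nu$, that is, with*

$$F(y)=\int_0^\infty t^\nu e^{-t^2/2-ty}dt,\qquad W(y)=\int_0^\infty\frac{t^{\nu-1}}{(\nu-1)!}\,\frac{e^{-(y-t)^2/2}}{\sqrt{2\pi}}\,dt,\tag{6}$$

*where $W$ is the standard normal density if $\nu=0$.*

The kernels (6) are those of Liu and Zhang. For $\nu=0$ one gets the Ginibre edge, whose density has a Gaussian tail. For $\nu\ge1$ we have $F(y)\sim\nu!\,y^{-\nu-1}$ and $W(y)\sim y^{\nu-1}/(\nu-1)!$ as $y\to+\infty$. Hence

$$K(\zeta,\zeta)\sim\frac{\nu}{4\pi(\mathrm{Re}\,\zeta)^2},\qquad\mathrm{Re}\,\zeta\to+\infty .$$

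The processes are therefore all different, and $\nu$ can be read from the tail of the density. With these asymptotic forms, (5) becomes the weighted Bergman kernel of the half-plane. That kernel describes the zeros of the determinant of a $\nu\times\nu$ matrix of hyperbolic Gaussian analytic functions [13, 14].

Two cases considered in [5] lie outside the Theorem. Real $A$ is excluded by (1). The point at which a hole closes is excluded because $\mu_3=0$ there.

For Gaussian $A$ we combine the partial Schur decomposition [15] with a duality for characteristic polynomials [16], as was done in [9, 17]. The main step is to show that $P$ does not change when an eigenvector is removed. For general $A$ we compare regularized potentials, following the plan of [2] and using the interpolation and induction on scales of [18]. We prove the necessary resolvent bounds directly, since the resolvent is unbounded in $2\nu$ directions.

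Replacing $H$ by $(H-z_0)/v$, we take $v=1$ and $H=B+A$ in the proof. We write $z=-\ell\zeta/\mu_3$, and similarly $z'$ and $z_j$, always with bounded $\zeta,\zeta',\zeta_j$. Thus $z=O(N^{-1/2})$. Note that $N\omega^2=1/\ell$. The letters $C,c$ denote positive constants, and $O(\cdot)$ for matrices refers to the operator norm.

We begin with Gaussian $A$. Let $G$ denote a square matrix, of any size, with independent complex Gaussian entries of variance $1/N$. For an $n\times n$ matrix $B$ and a unit vector $x$, let $B_x$ be the compression of $B$ to $x^\perp$. Define

$$m_{B,z}(dx)=\frac{N^n}{\pi(n-1)!}\,e^{-N\|(B-z)x\|^2}dx ,$$

where $dx$ is the uniform probability measure on the unit sphere.

Write $B+G$ in an orthonormal basis that starts with an eigenvector $x$ with eigenvalue $z$. The Jacobian of this change of variables is $|\det((B+G)_x-z)|^2$. This gives the standard formula (see [17])

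$$\Big\langle\sum_{(z,x)}\Psi\big(z,(B+G)_x\big)\Big\rangle=\int d^2z\int m_{B,z}(dx)\,\big\langle|\det(B_x+G-z)|^2\,\Psi(z,B_x+G)\big\rangle$$

for non-negative $\Psi$ invariant under unitary conjugation, the sum being over the $n$ eigenpairs. Applying it $k$ times shows that the $k$-point correlation function of $B+G$ is $|\Delta(z)|^2J_0(B)$. Here $\Delta(z)=\prod_{i<j}(z_i-z_j)$ and

$$J_k(B)=\Big\langle\prod_{j=1}^k|\det(B+G-z_j)|^2\Big\rangle,\qquad J_l(B)=\int J_{l+1}(B_x)\,m_{B,z_{l+1}}(dx)\quad(l<k).\tag{7}$$

The duality reads

$$J_k(B)=\Big\langle\det\begin{pmatrix}\mathcal B&Q\otimes I\\-Q^*\otimes I&\mathcal B^*\end{pmatrix}\Big\rangle,\qquad\mathcal B=\bigoplus_{j=1}^k(B-z_j),\tag{8}$$

where $Q$ is a $k\times k$ matrix of the same kind as $G$. To check it, write the determinants as Grassmann integrals. Averaging over $G$ puts $N^{-1}\sum\bar\psi_{pj}\psi_{qj}\bar\chi_{ql}\chi_{pl}$ in the exponent. This equals $-N^{-1}\sum\bar\psi_{pj}\chi_{pl}\bar\chi_{ql}\psi_{qj}$, which is the result of averaging over $Q$.

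From now on $\mu_3,\mu_4,\ell,\omega$ keep the values belonging to the original matrix. Consider a sequence of $n\times n$ matrices with $N-n$ fixed, and continue to normalize traces by $N$. We call it *admissible* if it satisfies (3) and (4) for some $\nu$ and $c$, and its own $\mu_3,\mu_4$ differ from the original ones by $o(1)$. Each admissible sequence has its own polynomial $P$.

Let $B$ be admissible and let $x$ be any sequence of unit vectors. By interlacing, $B_x$ satisfies the first condition in (3) with $\nu+1$ in place of $\nu$. The truncated inverses of $B$ and $B_x$ are bounded, and both invert $B$ up to matrices of bounded rank. They therefore differ by a matrix of bounded rank, so $\mu_2,\mu_3,\mu_4$ change by $O(1/N)$. Hence *every sequence of compressions of an admissible sequence has an admissible subsequence*.

For admissible $B$, the matrix of $B-z$ in the singular bases of $B$ is $[s_i\delta_{ij}-z\,u_i^*w_j]$. Let $L(z)$ be its block with $i,j>\nu$, and put

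$$D_B(z)=|\det L(z)|^2\prod_{i\le\nu}(s_i^2+\omega^2).$$

Expanding $L(z)^{-1}$ to first order in $z$ gives

$$N^{-1}\mathrm{tr}\,L(z)^{-1}[L(z')^*]^{-1}=1-\ell\,(\zeta+\zeta'^*+o(1)).\tag{9}$$

The matrix of $B-z$ differs from $\mathrm{diag}(s_1,\dots,s_\nu)\oplus L(z)$ by $O(N^{-1/2})$ in trace norm. By Mirsky's inequality, the singular values $s_i'$ of $B-z$ can therefore be labelled so that $s_i'=s_i+O(N^{-1/2})$ for $i\le\nu$, and

$$\prod_{i>\nu}s_i'^2\sim|\det L(z)|^2,\qquad\frac1N\sum_{i>\nu}s_i'^{-2}=1-\ell(\zeta+\zeta^*+o(1)),\qquad\frac1N\sum_{i>\nu}s_i'^{-4}\sim\mu_4.\tag{10}$$

Consequently, for fixed $t>0$,

$$\det[(B-z)^*(B-z)+t\omega^2]\sim D_B(z)\,P(t)\,\exp\big[t/\ell-t(\zeta+\zeta^*)-t^2/2\big].\tag{11}$$

We shall also use the function $U(\tau)=\sum_{i>\nu}\log(1+\tau/s_i^2)-N\tau$. The first condition in (3) and $\mu_2=1+O(N^{-1/2})$ imply

$$-C\sqrt N\,\tau-CN\tau^2\le U(\tau)\le C\sqrt N\,\tau-cN\min(\tau,\tau^2),\qquad\tau\ge0.\tag{12}$$

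In the next three lemmas $B$ is admissible. The variables $\zeta,\zeta',\zeta_j$ may depend on $N$, so the conclusions are locally uniform in them.

**Lemma 1.** *The total mass of $m_{B,z}$ is asymptotic to $W(\zeta+\zeta^*)/(\pi\ell D_B(z))$.*

*Proof.* Under $dx$, the squared moduli $r_i$ of the coordinates of $x$ are uniform on the simplex. So the mass equals

$$\frac{N^\nu}{\pi\prod_{i>\nu}s_i'^2}\int_{\mathbb R_+^\nu}\exp\Big(-N\sum_{i\le\nu}s_i'^2r_i\Big)\,p\Big(1-\sum_{i\le\nu}r_i\Big)\,dr ,$$

where $p$ is the density of a sum of independent exponential variables with means $(Ns_i'^2)^{-1}$, $i>\nu$.

By (10) and the central limit theorem, the probability density $t\mapsto\ell\,p(1-\ell t)$ approaches the normal density with mean $\zeta+\zeta^*$ and variance $1$. Since $p$ is log-concave, the convergence is uniform and the tails are uniformly exponential.

Substitute $r_i=\ell t_i$ and put $\sigma_i'=s_i'^2/\omega^2$. Then

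$$Ne^{-Ns_i'^2r_i}dr_i=(s_i'^2+\omega^2)^{-1}(1+\sigma_i')e^{-\sigma_i't_i}dt_i .$$

The measures $(1+\sigma_i')e^{-\sigma_i't}dt$ give mass at most $2$ to every unit interval, and they converge vaguely to the measures defining $W$. The lemma follows. ∎

**Lemma 2.** *There are sets $\Omega_N$ of unit vectors, carrying all but a fraction $O(e^{-N^c})$ of $m_{B,z}$, with the following property. For every choice of $x\in\Omega_N$, the sequence $B_x$ is admissible, has the same polynomial $P$ as $B$, and satisfies $D_{B_x}(z')\sim|\mu_3|^2D_B(z')$ for all bounded $\zeta'$.*

*Proof.* Let $R'$ be the truncated inverse of $B-z$, and let $u_i',w_i'$ ($i\le\nu$) be the singular vectors omitted from it. Up to a bounded matrix of bounded rank, $R'=R+O(z)$. Hence $N^{-1}\mathrm{tr}\,R'^2R'^*=\mu_3+o(1)$. Let $\Omega_N$ consist of the $x$ with

$$|x^*R'x-\mu_3|\le\epsilon_N,\qquad|x^*u_i'|+|x^*w_i'|\le N^{-1/5}\quad(i\le\nu),\tag{13}$$

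where $\epsilon_N\to0$ sufficiently slowly.

Let $\psi$ be a complex Gaussian vector with covariance $N^{-1}[(B-z)^*(B-z)+\omega^2]^{-1}$. This covariance has Hilbert–Schmidt norm $O(N^{-1/2})$, and $\langle\psi^*R'\psi\rangle=\mu_3+o(1)$. By concentration of Gaussian linear and quadratic forms, $\psi$ satisfies (13) with halved right sides, outside an event of probability $O(e^{-N^c})$.

Now condition on $1\le\|\psi\|^2\le1+1/N$. The conditional law of $\psi/\|\psi\|$ is within constant factors of the normalized measure $m_{B,z}$. The density of $\|\psi\|^2$ at $1$ is the mass of $m_{B,z}$ multiplied by $\pi e^{-N\omega^2}\det[(B-z)^*(B-z)+\omega^2]$. By Lemma 1 and (11) this is of order $\sqrt N$. So the conditioning event has probability at least $cN^{-1/2}$, and the claim about the measure of $\Omega_N$ follows.

Fix $t>0$ and $x\in\Omega_N$. Let

$$M(z')=\begin{pmatrix}B-z'&\omega\sqrt t\\-\omega\sqrt t&(B-z')^*\end{pmatrix},\qquad X=\begin{pmatrix}x&0\\0&x\end{pmatrix}.$$

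Jacobi's formula for complementary minors gives

$$\frac{\det[(B_x-z')^*(B_x-z')+t\omega^2]}{\det[(B-z')^*(B-z')+t\omega^2]}=\det X^*M(z')^{-1}X.\tag{14}$$

The matrix $M(z)^{-1}$ is the sum of $R'\oplus R'^*$, a term $O(\omega)$, and a term $O(1/\omega)$ made from the vectors $u_i',w_i'$ alone. By (13),

$$X^*M(z)^{-1}X=\mathrm{diag}(\mu_3,\mu_3^*)+o(1),$$

and both $M(z)^{-1}X$ and $X^*M(z)^{-1}$ are $O(N^{1/20})$. We also have $M(z')-M(z)=O(N^{-1/2})$ and $M(z)^{-1}=O(N^{1/4})$. The Neumann series then shows that passing from $z$ to $z'$ changes $X^*M^{-1}X$ by $O(N^{-2/5})$. Thus (14) equals $|\mu_3|^2+o(1)$.

Take any admissible subsequence of $B_x$, with polynomial $\tilde P$. By (11),

$$D_{B_x}(z')\tilde P(t)\sim|\mu_3|^2D_B(z')P(t)\qquad\text{for every }t>0.$$

Since $\tilde P(1)=P(1)=1$, this gives the asymptotics of $D_{B_x}$ and then $\tilde P=P$. The subsequence was arbitrary, so the lemma is proved. ∎

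**Lemma 3.** *Let $\mathcal I=\det[F(\zeta_i+\zeta_j^*)]_{i,j=1}^k/|\Delta(\zeta)|^2$, extended by continuity to coinciding points. Then*

$$J_k(B)=\ell^{-k^2}\,(\mathcal I+o(1))\prod_{j=1}^kD_B(z_j).$$

*Proof.* Write the matrix in (8) in the singular bases of $B$. This changes neither its determinant nor the blocks $Q\otimes I$, which we abbreviate to $Q$. Let $M_1$ be its part with indices $i>\nu$. Put $\mathcal L=\bigoplus_jL(z_j)$, and let $\tau_1,\dots,\tau_k$ be the eigenvalues of $QQ^*$. Then

$$\det M_1=|\det\mathcal L|^2\det\big(I+(\mathcal L^*)^{-1}Q^*\mathcal L^{-1}Q\big).$$

Take $Q=\omega T$ with $T$ fixed and invertible. Expanding the logarithm to second order and using (9), we get

$$e^{-N\mathrm{tr}\,QQ^*}\frac{\det M_1}{|\det\mathcal L|^2}=\exp\Big[-\sum_{i,j}(\zeta_i+\zeta_j^*)|T_{ij}|^2-\tfrac12\mathrm{tr}(TT^*)^2+o(1)\Big].\tag{15}$$

We also need a bound valid for all $Q$. Let $M_0$ be the value of $M_1$ when all $z_j$ vanish. Its singular values are $(s_i^2+\tau_j)^{1/2}\ge c$, each taken twice. Therefore

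$$\log|\det M_1|=\log\det M_0+\mathrm{Re}\,\mathrm{tr}\,M_0^{-1}(M_1-M_0)+O(1).$$

The matrix $M_1-M_0$ is block diagonal, independent of $Q$ and $O(N^{-1/2})$. The diagonal blocks of $M_0^{-1}$ differ from their values at $Q=0$ by $O(\|Q\|^2)$. Subtracting the same formula at $Q=0$, we bound the modulus of the left side of (15) by $C\exp\sum_j[U(\tau_j)+C\sqrt N\tau_j]$. By (12), this is at most $C\exp(-\mathrm{tr}\,TT^*)$ for large $N$.

The Schur complement of $M_1$ has size $2k\nu$. Up to an error $O(N^{-1/2})$, uniform in $Q$, it is a matrix with positive determinant and singular values $(s_i^2+\tau_j)^{1/2}$, $i\le\nu$, each taken twice. Divide the determinant of the Schur complement by $\prod_{i\le\nu}(s_i^2+\omega^2)^k$. The quotient tends to $\det P(TT^*)$ and is bounded by a polynomial in $\|T\|$.

By dominated convergence, the lemma holds with $\mathcal I$ replaced by

$$\pi^{-k^2}\int\det P(TT^*)\exp\Big[-\tfrac12\mathrm{tr}(TT^*)^2-\mathrm{tr}\,ZTT^*-\mathrm{tr}\,Z^*T^*T\Big]dT,\qquad Z=\mathrm{diag}(\zeta_j).$$

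In the singular value decomposition of $T$, the two unitary factors give two Harish-Chandra–Itzykson–Zuber integrals. Their denominators cancel the Jacobian and leave $|\Delta(\zeta)|^{-2}$. Andréief's identity then gives $\mathcal I$ times a constant depending only on $k$.

To find the constant, replace $P(t)e^{-t^2/2}$ by $e^{-t}$ and take $\mathrm{Re}\,\zeta_j>0$. The integral becomes $\prod_{i,j}(1+\zeta_i+\zeta_j^*)^{-1}$, and so does $\mathcal I$ by Cauchy's determinant formula. The constant is therefore $1$. ∎

We now show by downward induction on $l$ that, for every admissible $B$,

$$J_l(B)=\ell^{-(k^2+k-l)}\prod_{j\le l}D_B(z_j)\;\Big[|\mu_3|^{k(k+1)-l(l+1)}\,\mathcal I\prod_{j>l}\frac{W(\zeta_j+\zeta_j^*)}{\pi}+o(1)\Big].\tag{16}$$

For $l=k$ this is Lemma 3. Suppose it holds for $l+1$, and take $\Omega_N$ from Lemma 2 with $z=z_{l+1}$. The formula for $J_{l+1}(B_x)$ holds along every sequence $x\in\Omega_N$, with the same $P$, so it holds uniformly on $\Omega_N$. By Lemmas 1 and 2, the part of the integral (7) over $\Omega_N$ equals the right side of (16).

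For the remaining $x$, the bracket in the formula for $J_{l+1}(B_x)$ is uniformly bounded, because every sequence $B_x$ has an admissible subsequence. Also $D_{B_x}\le N^CD_B$, by (11) and (14). These $x$ carry a fraction $O(e^{-N^c})$ of the mass, so they contribute only to the error term. This proves (16).

In the variables $\zeta_j$ the correlation function is $(\ell/|\mu_3|)^{k(k+1)}|\Delta(\zeta)|^2J_0(B)$. By (16) it equals $\det[K(\zeta_i,\zeta_j)]+o(1)$. The kernel $K$ is positive semi-definite, so these determinants are at most $C^k$ on compact sets and determine the limiting process. The Theorem is proved for Gaussian $A$.

We turn to general entries. For $0\le\theta\le1$, let $A^\theta$ have independent entries, each drawn from the law of $N^{-1/2}\alpha$ with probability $\theta$ and from the Gaussian law otherwise. Put $Y=B-z+A^\theta$, and for $\eta>0$ define

$$\mathcal H=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad\mathcal G(\eta)=(\mathcal H-i\eta)^{-1},$$

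$$\Phi(\eta)=\log\det(Y^*Y+\eta^2),\qquad\mathcal N(\eta)=\eta^2\,\mathrm{tr}(Y^*Y+\eta^2)^{-1}.$$

The diagonal blocks of $\mathcal G$ are $i$ times positive matrices, and its off-diagonal blocks are adjoint to each other.

Below, $x$ and $y$ are deterministic unit vectors, each lying in one of the two halves of $\mathbb C^{2N}$. The indices $j\le N<l$ also stand for coordinate vectors. We write $\mathcal G_{xy}=x^*\mathcal Gy$ and

$$q_x=\mathrm{Im}\,\mathcal G_{xx}=\eta\|\mathcal Gx\|^2=\eta\|\mathcal G^*x\|^2 .$$

Both $\eta q_x(\eta)$ and $\mathcal N(\eta)=\eta\Phi'(\eta)/2$ increase with $\eta$.

In this part of the proof $s_i,u_i,w_i$ refer to $B-z$, for which (12) still holds. Let $\Pi$ be the orthogonal projection onto the $2\nu$ vectors $u_i\oplus0$ and $0\oplus w_i$, $i\le\nu$. Put

$$\rho=\eta^{1/3},\qquad h_x=1+\|\Pi x\|/\rho .$$

For $1/N\le\eta\le1$ we have $h_x\le2/\rho$ and $\sum_jh_j^3+\sum_lh_l^3\le CN$. We write $X\prec X'$ if, for every $\epsilon>0$, the probability of $X>N^\epsilon X'$ is smaller than any power of $1/N$, uniformly in all parameters.

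Let $\Psi$ be a smooth function of $Y$ which, together with its first three derivatives, is bounded by a power of $N$. The derivative $d\langle\Psi\rangle/d\theta$ is a sum over the entries. Each term is the difference between the averages of $\Psi$ with that entry drawn from the two laws. Expand about the value zero of the entry. By (1), the terms of order at most two cancel. So for any fixed $\delta>0$,

$$\Big|\frac{d}{d\theta}\langle\Psi\rangle\Big|\le CN^{-3/2}\sum_{j,l}\Big\langle\sup_\xi|\partial_{jl}^3\Psi|\Big\rangle+O(N^{-1}).\tag{17}$$

Here $\partial_{jl}^3$ denotes the third derivatives in the real and imaginary parts of $\mathcal H_{jl}$. They are evaluated after this entry has been changed by $\xi$, with $|\xi|\le N^{-1/2+\delta}$. Larger entries are absorbed in the error term by the moment assumption.

**Lemma 4.** *For every $\epsilon>0$, we have $q_x(\eta)\prec\rho h_x^2$ uniformly for $N^{-3/4+\epsilon}\le\eta\le1$ and $0\le\theta\le1$.*

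*Proof.* First let $\theta=0$. Since $q_x\le1/\eta$, we may assume that $\eta$ is below a small constant. Put $D=\prod_{i>\nu}s_i^2$. The calculation behind (8), with $k=1$, together with (12) gives

$$\langle e^{\Phi}\rangle=\frac N\pi\int e^{-N|Q-\eta|^2}\prod_i(s_i^2+|Q|^2)\,d^2Q\le ND\int(C+|Q|^2)^\nu e^{U(|Q|^2)+2N\eta|Q|}d^2Q\le N^CD\,e^{CN\rho^4}.$$

Next write $e^{-\Phi}$ as a Gaussian integral over $\psi\in\mathbb C^N$ and average over $Y$. With $r=\|\psi\|^2/N$, this gives

$$\langle e^{-\Phi}\rangle=\pi^{-N}\int(1+r)^{-N}\exp\Big[-N\eta^2r-\frac{\|(B-z)\psi\|^2}{1+r}\Big]d\psi .$$

Substitute $\psi=\sqrt{1+r}\,\chi$. The Jacobian is $(1+r)^{N+1}$, and $\|\chi\|^2=N-N/(1+r)$. For any $\tau>0$, the new integrand is $\exp[-\|(B-z)\chi\|^2-\tau\|\chi\|^2]$ multiplied by

$$(1+r)\exp\Big[N\tau-N\eta^2r-\frac{N\tau}{1+r}\Big]\le N^C\exp\big[N\tau+N\eta^2-N\eta\sqrt\tau\big].$$

Hence

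$$\langle e^{-\Phi}\rangle\le N^C\tau^{-\nu}D^{-1}\exp\big[N\eta^2-N\eta\sqrt\tau-U(\tau)\big].$$

If $\sqrt\tau$ is a small constant times $\rho$, then (12) bounds this by $N^CD^{-1}e^{-cN\rho^4}$.

Since $N\rho^4\ge N^{\epsilon}$, Markov's inequality gives

$$cN\rho^4\le\Phi(\eta)-\log D\le CN\rho^4$$

outside an event of probability $O(e^{-N^c})$. Use this at $\eta$, at $2\eta$ and at a small constant multiple of $\eta$. As $\mathcal N=\eta\Phi'/2$ is increasing, we obtain $cN\rho^4\le\mathcal N(\eta)\le CN\rho^4$ with the same probability.

By unitary invariance of the Gaussian law, we may take $B-z=\mathrm{diag}(s_i)$. Removing the $i$-th row and column of $Y$ changes $\mathcal N$ by $O(1)$. By Schur's formula, the $2\times2$ block of $\mathcal G$ with indices $i,N+i$ is the inverse of

$$\begin{pmatrix}-\mathrm i\beta_1&d\\d^*&-\mathrm i\beta_2\end{pmatrix}.$$

Here $\beta_1-\eta$ and $\beta_2-\eta$ are positive quadratic forms in the removed Gaussian row and column. They concentrate around $\mathcal N/(N\eta)$, so $\beta_1$ and $\beta_2$ are of order $\rho$. The difference $d-s_i$ is one Gaussian entry plus a centred bilinear form, so

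$$|d-s_i|\prec N^{-1/2}+\sqrt{\mathcal N}/(N\eta)\prec N^{-1/4}.$$

The diagonal entries of the inverse have moduli $\beta_{1,2}/(\beta_1\beta_2+|d|^2)$. These are $\prec\rho$ for $i>\nu$ and $\prec1/\rho$ for $i\le\nu$.

The law of $Y$ is invariant under conjugation by diagonal unitary matrices. Khintchine's inequality for these random phases gives $q_x\prec\sum_i|x_i|^2q_i\prec\rho h_x^2$. This proves the lemma for $\theta=0$.

For general $\theta$ we descend from $\eta=1$ in steps of a factor $N^{\delta}$, where $\delta$ is a small multiple of $\epsilon$. Write $X\lesssim X'$ for $X\prec N^{C\delta}X'$ with an absolute constant $C$. Suppose the lemma is known above $N^\delta\eta$. Monotonicity of $\eta q_x$ then gives $q_x\lesssim\rho h_x^2$ at every scale between $\eta$ and $1$. Since $d\mathcal G/d\eta=i\mathcal G^2$,

$$|\mathcal G_{xy}(\eta)-\mathcal G_{xy}(\eta')|\le\int_\eta^{\eta'}\sqrt{q_x(s)q_y(s)}\,\frac{ds}{s}.\tag{18}$$

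We obtain

$$|\mathcal G_{xy}|\lesssim\min(h_x,h_y),\qquad\sum_jh_j|\mathcal G_{xj}|^2+\sum_lh_l|\mathcal G_{xl}|^2\lesssim h_x^2\rho^{-2}.\tag{19}$$

The first bound is (18) with $\eta'=1$. For the second, Cauchy–Schwarz bounds the sum by $\|\mathcal G^*x\|^2+\rho^{-1}\sqrt{2\nu}\,\|\mathcal G^*x\|\,\|\mathcal G^*x\|_\infty$, and $\|\mathcal G^*x\|\lesssim h_x/\rho$.

Put $g_{xy}=|\mathcal G_{xy}|/(\rho h_xh_y)$. We have:

(a) $g_{xy}\lesssim1$ if $x$ and $y$ lie in the same half, since then $|\mathcal G_{xy}|^2\le q_xq_y$;

(b) $g_{xy}\lesssim1/\rho$ in all cases;

(c) $\sum_{j,l}h_j^3h_l^3\,g^2\lesssim N\rho^{-4}$, where $g$ is any one of $g_{xj},g_{xl},g_{jl}$.

These bounds survive the supremum in (17). Indeed, $|\xi|\rho h_jh_l$ times any of $g_{jj},g_{jl},g_{ll}$ is $\lesssim N^{-1/2}/\rho$. By the Neumann series, changing $\mathcal H_{jl}$ by $\xi$ therefore changes $g_{yj}$ and $g_{yl}$ by an amount $\lesssim N^{-1/2}\rho^{-1}(g_{yj}+g_{yl})$. As $N^{-1/2}/\rho\le\rho$, the bounds (a)–(c) persist for these entries.

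Apply (17) to $\Psi=V^p$, where $V=q_x/(\rho h_x^2)$ and $p\ge3$. The change by $\xi$ alters $V$ by an amount $\lesssim N^{-1/2}\rho^{-2}\le N^{-2\epsilon/3}$. For small $\delta$ this is less than $1$.

Each term of $\partial^3_{jl}V^p$ is then bounded by $C_p(1+V)^{p-1}\rho^3h_j^3h_l^3$ times a product of at most six factors $g$. In this product $j$ and $l$ each occur exactly three times, and at least two factors contain $x$. One of $j,l$ lies in the half opposite to $x$, and every factor joining the two halves contains that index. So there are at most three such factors.

We can therefore choose two factors of the kinds listed in (c) so that at most one of the remaining factors joins the two halves. Use Cauchy–Schwarz and (c) for the chosen pair, and (a) and (b) for the rest. The sum in (17), with its prefactor and without $C_p(1+V)^{p-1}$, is then

$$\lesssim N^{-3/2}\cdot\rho^3\cdot N\rho^{-4}\cdot\rho^{-1}=N^{-1/2}\rho^{-2}\le N^{-2\epsilon/3}.$$

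For $\delta$ small, independently of $p$, this gives $|d\langle V^p\rangle/d\theta|\le1+\langle V^p\rangle$ for large $N$. Gronwall's inequality transfers the moment bounds from $\theta=0$ to all $\theta$. Since $p$ is arbitrary, $V\prec1$. This completes the step, and finitely many steps prove the lemma. ∎

Summing Lemma 4 over coordinate vectors and using monotonicity, we get

$$\mathcal N(N^{-3/4})\prec1.\tag{20}$$

We now go slightly below this scale. Fix a small $\delta>0$ and put $\eta_0=N^{-3/4-\delta}$. By Lemma 4 and monotonicity, the bound $q_x\lesssim\rho h_x^2$, and with it (19), holds down to $\eta_0$. Let $\gamma_{jl}=|\mathcal G_{jl}|+\sqrt{q_jq_l}$. We claim that for $\eta=\eta_0$ and $\eta=2\eta_0$,

$$\max_{j,l}\gamma_{jl}\lesssim N^{1/4},\qquad N^{-3/2}\sum_{j,l}\gamma_{jl}^3\lesssim N^{-1/8}.\tag{21}$$

The first bound follows from $h_x\le2/\rho$. For the second, note that $\sum(q_jq_l)^{3/2}\lesssim N^2\rho^3\lesssim N^{5/4}$. To treat $\mathcal G_{jl}$, take $\eta_1=N^{-3/8}$ and use

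$$|\mathcal G_{jl}(\eta)|^3\le8|\mathcal G_{jl}(\eta_1)|^3+2|\mathcal G_{jl}(\eta)|^2\,|\mathcal G_{jl}(\eta)-\mathcal G_{jl}(\eta_1)| .$$

By (19), the first terms sum to $\lesssim N\eta_1^{-2/3}=N^{5/4}$. By (18), the last factor is $\lesssim N^{-1/8}h_jh_l$. So, again by (19), the second terms sum to $\lesssim N^{-1/8}N\rho^{-2}$. This proves (21). The resolvent is Lipschitz in $\zeta$ with constant $N^C$, so (21) holds simultaneously for all $\zeta$ in a compact set.

Changing $\mathcal H_{jl}$ by $\xi$ adds

$$\log\big(|1+\xi\mathcal G_{lj}|^2+|\xi|^2q_jq_l\big)$$

to $\Phi$. Hence, throughout the range of $\xi$ in (17), the derivatives of $\Phi$ of order $r=1,2,3$ are at most $C\gamma_{jl}^r$, and $\Phi$ itself changes by $o(1)$. We fix $\delta$ so small that the factors $N^{C\delta}$ in (21) are below $N^{1/100}$.

**Lemma 5.** *There is $c>0$ such that $\langle\mathcal N(\eta_0)\rangle\le N^{-c}$ for all $\theta$ and large $N$.*

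*Proof.* The function $\Phi(2\eta_0)-\Phi(\eta_0)$ lies between $\mathcal N(\eta_0)$ and $3\mathcal N(\eta_0)$. By (17) and (21), its average varies with $\theta$ by $O(N^{-1/9})$. It is therefore enough to take $\theta=0$.

The unordered eigenvalues $\tau_i$ of $Y^*Y$ then have joint density proportional to

$$\Delta(\tau)^2e^{-N\sum\tau_i}\iint\exp\big[2N\,\mathrm{Re}\,\mathrm{tr}\,(B-z)^*U_1\sqrt\tau\,U_2\big]\,dU_1dU_2 ,$$

with Haar unitary $U_1,U_2$. Averaging over the phase of one column of $U_1$ shows that the double integral is non-decreasing in each $\tau_i$.

Put $\Lambda=N^{-3/2}$ and $b=N^{\delta/10}$. Condition on values $\tau_2,\dots,\tau_N$ with $\sum_{i\ge2}\Lambda/(\tau_i+\Lambda)\le b$. On the interval $0\le\tau_1\le\Lambda/b$, the factor $e^{-N\tau_1}\prod_{\tau_i>\Lambda}(\tau_i-\tau_1)^2$ varies by at most a constant factor.

The rest of $\Delta(\tau)^2$ is the square of a polynomial in $\tau_1$ of degree at most $2b$. Expansion in Legendre polynomials shows that its maximum on the interval is at most $(2b+1)^2$ times its mean. The non-decreasing factor can only move mass to the right. So, conditionally,

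$$\mathrm{Prob}(\tau_1\le N^{-\delta}\Lambda)\le Cb^3N^{-\delta}\,\mathrm{Prob}(\tau_1\le\Lambda/b).$$

Sum over the labels and use (20). The mean number of $\tau_i\le N^{-\delta}\Lambda$ is at most $Cb^4N^{-\delta}$. The other $\tau_i$ contribute at most $2N^{-\delta}\mathcal N(N^{-3/4})$ to $\mathcal N(\eta_0)$. ∎

To finish the proof of the Theorem, take a real $\varphi\in C_c^\infty(\mathbb C)$ and set

$$S(\eta)=\frac1{4\pi}\int\nabla^2\varphi(\zeta)\,\Phi(\eta)\,d^2\zeta .$$

Poisson's equation gives $S(0)=\sum_j\varphi(\zeta_j)$.

We use the following theorem of Tao and Vu [19, Theorem 2.1]. Consider an $N\times N$ matrix of independent copies of a complex variable with finite non-zero variance, plus a deterministic matrix of norm at most $N^{C}$. For every $p$ there is $p'$ such that the least singular value of the sum is below $N^{-p'}$ with probability $O(N^{-p})$.

When the least singular value of $Y$ is at least $N^{-p'}$, we have

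$$0\le\Phi(\eta_0)-\Phi(0)\le C\,\mathcal N(\eta_0)\log N .$$

By (20) and Lemma 5, every moment of the right side tends to zero. Every moment of $\Phi(\eta_0)-\Phi(0)$, integrated over the support of $\varphi$, is bounded by a power of $N$, because the singularities in $\zeta$ are logarithmic. By Cauchy–Schwarz, the complementary event is then negligible when $p$ is large. So $S(\eta_0)-S(0)\to0$ in all moments, for both $\theta=0$ and $\theta=1$.

Integration by parts shows that $|S(\eta_0)|\le N^C$, so (17) applies to powers of $S(\eta_0)$. Together with (21) and Hölder's inequality, it gives

$$\Big|\frac d{d\theta}\langle S(\eta_0)^p\rangle\Big|\le C_pN^{-1/9}\big\langle(1+|S(\eta_0)|)^{p-1}\big\rangle .$$

All moments are bounded at $\theta=0$, by the Gaussian case. Gronwall's inequality for even $p$ bounds them for all $\theta$. The same estimate then shows that the moments at $\theta=0$ and $\theta=1$ differ by $o(1)$.

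Thus all moments of $\sum_j\varphi(\zeta_j)$ converge to those of the process (5), which they determine. Polarization gives the mixed moments, and with them the correlation functions. The Theorem is proved. ∎

We end with examples. Suppose first that $H_0$ is a fixed matrix bordered by zeros, and $|z_0|=v$. The Theorem applies with $P(t)=t^\nu$, where $\nu=\dim\ker(H_0-z_0)$. So the transition found in [9] for Gaussian matrices holds for all entries obeying (1). For $H_0=0$ we recover the complex case of [2].

Next let $H_0$ be the Toeplitz matrix of the Corollary, which we now prove. The splitting of singular values used here is a classical fact due to Roch and Silbermann; see [20]. We include the argument because we need a rate.

Write $T_N(\phi)$ for the Toeplitz matrix with symbol $\phi$, so that $B=T_N(\phi)$ with $\phi=(f-z_0)/v$. The function $\phi$ has no zeros, because $|\phi|^{-2}$ is integrable and the Hölder exponent exceeds $1/2$. Passing to the adjoint if necessary, which does not change singular values, assume that $\phi$ has winding number $-\nu$.

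Multiplying $\phi$ by the $\nu$-th power of the variable gives a symbol $\phi_0$ with winding number zero. By the Gohberg–Feldman theorem [20], a continuous symbol with no zeros and no winding has $T_N(\phi_0)^{-1}$ uniformly bounded for large $N$. The matrices $T_N(\phi)$ and $T_N(\phi_0)$ have $N-\nu$ rows in common. Hence $s_{\nu+1}\ge c$.

The infinite Toeplitz operator with symbol $\phi$ has index $\nu$. So there is a $\nu$-dimensional space of functions $x$ in the Hardy space for which $\phi x$ has only negative frequencies. By Jackson's theorem, $1/\phi$ is uniformly within $O(N^{-1/2})$ of a trigonometric polynomial of degree $N$. Writing $x=\phi^{-1}(\phi x)$, we see that the frequencies $\ge N$ of $x$ have norm $O(N^{-1/2})\|x\|$. Truncating these functions gives $s_\nu=O(N^{-1/2})$. Thus all $\sigma_i$ vanish.

For symbols in our class the Hankel operators are Hilbert–Schmidt. By Widom's formula [20], $T_N(\phi_1)T_N(\phi_2)-T_N(\phi_1\phi_2)$ is a sum of two truncated products of Hankel operators, so its trace norm is bounded. It follows that $R-T_N(1/\phi)$ has bounded trace norm. Up to $O(1/N)$, the numbers $\mu_2,\mu_3,\mu_4$ are therefore the means of $|\phi|^{-2}$, $\phi^{-1}|\phi|^{-2}$ and $|\phi|^{-4}$. The hypotheses on $z_0$ now give (3), and the Corollary is proved. ∎

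The Jordan block $J=[h_0\delta_{j-1,k}]$ of [5] has a symbol which runs once around the circle of radius $h_0$. The mean of $|f-z|^{-2}$ is $1/\big||z|^2-h_0^2\big|$. For $v<h_0$, both boundary circles $|z|^2=h_0^2\pm v^2$ are regular. Every point of the outer circle has Ginibre edge statistics. Every point of the inner circle has the statistics (6) with $\nu=1$.

The Theorem also shows how stable this difference is. Put a number $\varepsilon=\varepsilon_N\to0$ in the corner $(1,N)$ of $J$, and let $z_0$ lie on the inner circle. The two approximate null vectors of $J-z_0$ are geometric sequences, with entries of modulus $v/h_0+o(1)$ at the corresponding ends. Hence

$$s_1=(1+o(1))\,|\varepsilon|\,v/h_0^2+O(e^{-cN}),\qquad\mu_4\to(2h_0^2-v^2)/v^2 .$$

If $\sqrt N|\varepsilon|^2$ has a limit in $[0,\infty]$, we obtain (5) with $\nu=1$ and

$$\sigma_1=\frac{v\sqrt{2h_0^2-v^2}}{h_0^4}\,\lim_{N\to\infty}\sqrt N\,|\varepsilon|^2 .$$

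Without the random part, the spectrum of $J$ responds even to an exponentially small $\varepsilon$. With it, the statistics at the inner edge are unchanged for $|\varepsilon|\ll N^{-1/4}$, and they become those of the Ginibre edge for $N^{-1/4}\ll|\varepsilon|\ll1$.

Finally, let $H_0$ be the circulant matrix whose eigenvalues are the values of $f$ at the $N$-th roots of unity. This matrix is normal. Its $\mu_2,\mu_3,\mu_4$ are Riemann sums for the same three means, with errors $o(N^{-1/2})$, so it has the same regular edge points and the same local scale as the Toeplitz matrix. But $(H_0-z_0)^{-1}$ is now bounded, and the Ginibre edge process appears at all these points. The limiting statistics for open and periodic boundary conditions thus differ at a regular edge point exactly when the symbol winds around it.
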